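\documentclass[runningheads,a4paper]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\MI}{\mathrm{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sd}{\bigtriangleup}

\begin{document}

\title{Learning Unions of $k$-Testable Languages from Uniform Positive Examples in Quasi-Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Learning Unions of $k$-Testable Languages in Quasi-Polynomial Time}
\institute{}
\maketitle

\begin{abstract}
Positive examples often come from several languages at once, with nothing to tell which example belongs to which language. We study this situation for $k$-testable languages in the strict sense ($k$-TSS). Suppose that the examples are drawn uniformly from the strings of length at most $\ell$ in a union of $k$-TSS languages whose test vectors have total size at most $s$. Given $k$, $\ell$ and $s$, we learn this set of strings, up to relative error $\eps$, in time $2^{O(\log^4(ks\ell/\eps))}$. The number of languages is not fixed, they may overlap in any way, and their union may be exponentially sparse. The hypothesis is a membership test rather than a list of test vectors. The proof combines a low-degree approximation theorem that holds under every Markov chain with an information-theoretic procedure that extracts simple distributions from a density estimate. We also show that statistical query algorithms need quasi-polynomial time for this task, and that returning three test vectors for a union of three languages is NP-hard under randomized reductions.
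\keywords{grammatical inference \and $k$-testable languages \and union of languages \and positive examples \and polynomial approximation}
\end{abstract}

\section{Introduction}

A learner that sees only positive examples has to generalize without ever being told that it has gone too far \cite{Gold}. The $k$-testable languages in the strict sense ($k$-TSS) \cite{MP} are a standard class for which this is possible. One collects the short prefixes, suffixes and substrings of the examples, and returns the smallest $k$-TSS language that allows them \cite{GV,YK}.

Linard, de la Higuera and Vaandrager \cite{LHV} asked how to learn when examples from several such languages are mixed together. They proved that unions of $k$-TSS languages are identifiable in the limit. Their learner generalizes each example separately, and then merges the resulting languages as long as the union stays the same.

This leaves open whether a union can be learned from a reasonable number of examples. For instance, take the strings of length $\ell$ in $\{a,b\}^*\cup\{b,c\}^*$ and tag each symbol with its position. The result is a union of two $2$-TSS languages, with fewer than $2^{\ell+1}$ strings. The smallest $2$-TSS language that contains it has $\Theta((1+\sqrt2)^\ell)$ strings, so almost all of them are wrong. The smallest $2$-TSS language that contains one example is that example alone, so the learner of \cite{LHV} returns its sample and needs exponentially many examples.

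We show that quasi-polynomial time suffices for any number of languages, if the examples are uniformly random. Let $L$ consist of the strings of length at most $\ell$ in a union of $k$-TSS languages of total size at most $s$. Given $k$, $\ell$, $s$ and uniform examples from $L$, our algorithm finds with probability at least $1-\eps$ a membership test for a set $H$ such that
\[
|H\sd L|\le\eps|L|,\qquad\text{in time }2^{O(\log^4(ks\ell/\eps))}.
\]
Thus $H$ contains almost all of $L$, and almost all of $H$ is correct. The algorithm does not recover the individual languages, and says nothing about longer strings.

The closest earlier result is due to De, Diakonikolas and Servedio \cite{DDS}, who introduced learning from uniform satisfying assignments. They learn DNF formulas with $m$ terms and $\ell$ variables in time $\ell^{O(\log(m/\eps))}$. A term is a very special $2$-TSS language, and for this case their exponent is better than ours. We follow their plan of first finding a \emph{densifier}, an explicit set or distribution in which the target is not too sparse. Their densifier uses the fact that $O(\log\ell)$ random examples of a term determine it. A $k$-TSS language may need polynomially many, and guessing that many examples from the same language takes exponential time. To our knowledge, no quasi-polynomial bound was known even for unions of sets $A_1\times\cdots\times A_\ell$ over an alphabet of unbounded size.

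Related work concerns mixtures of distributions. Chen and Moitra \cite{CM} learn mixtures of $m$ subcubes with exponent $O(\log m)$, up to a factor depending on $m$, and mixtures of binary product distributions with exponent $O(m^2)$, improving on \cite{FOS}. Trajectories of several Markov chains can be clustered when the chains are ergodic and separated and the trajectories are long \cite{KTT,LJPY}. We make no such assumptions. Moreover, when languages overlap, the uniform distribution on their union is in general not a mixture of their uniform distributions.

Our first tool is an approximation theorem. Under any Markov chain, however slowly it mixes, the event that no forbidden transition occurs in $\ell$ steps is approximated in mean square to within $\eta$ by a polynomial of degree $O(\log\ell\cdot\log(1/\eta))$. This brings polynomial regression \cite{LMN,KKMS}, known for arbitrary product distributions \cite{BOW}, to our setting. Our second tool turns an unstructured density estimate into a list of simple distributions to which the approximation theorem applies. By alternating the two we double the length of the strings without accumulating a loss in density.

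Section~\ref{sec:def} recalls $k$-TSS languages and proves the approximation theorem. Section~\ref{sec:union} presents the algorithm, and Section~\ref{sec:lower} gives two lower bounds.

\section{$k$-Testable Languages}
\label{sec:def}

We use only one property of $k$-TSS languages: two strings that agree on a window may exchange their tails there. In this section we isolate this property and derive the approximation theorem from it.

We write $r_+=\max(r,0)$, and $\one_D$ for the indicator function of a set $D$. Relative entropy $\KL$ and mutual information $\MI$ are taken with natural logarithms; we use their chain rules freely \cite{CT}.

\subsection{Strings and Paths}

Let $\Sigma$ be a finite alphabet, and $\Sigma^{\le\ell}$ the set of strings of length at most $\ell$. Operations on single symbols take unit time.

Let $V$ be a set of $n$ \emph{states}. A \emph{path of height $j$} is a sequence of $2^j-1$ states. For $j\ge1$ it splits uniquely as $x=yvz$, where $v$ is the middle state and the \emph{halves} $y$ and $z$ have height $j-1$.

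\begin{definition}
A set $D\subseteq V^t$ is \emph{local} if, whenever $x,x'\in D$ and $x_i=x'_i$, the sequence $x_1\cdots x_i\,x'_{i+1}\cdots x'_t$ is in $D$.
\end{definition}

\begin{proposition}
\label{prop:local}
Let $D$ be a local set of paths of height $j\ge1$.
\begin{enumerate}
\item For each $v$ there are local sets $D_v^-$ and $D_v^+$ such that $yvz\in D$ iff $y\in D_v^-$ and $z\in D_v^+$.
\item If $D\ne\emptyset$, the marginal of the uniform distribution on $D$ on any interval of positions is a mixture of at most $n^2$ uniform distributions on local sets.
\end{enumerate}
\end{proposition}
\begin{proof}
Fix the states at some positions. Exchanging tails at these positions shows that the paths of $D$ with these states form a Cartesian product, with one factor for each remaining interval. Each factor is local because $D$ is. For (1), fix the middle position. For (2), fix the at most two neighbors of the interval. \qed
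\end{proof}

\subsection{$k$-Testable Languages as Local Sets}

We take the following definition from \cite{LHV}.

\begin{definition}
Let $k\ge1$. A \emph{$k$-test vector} is a tuple $Z=\langle I,F,T,C\rangle$ with $I,F\subseteq\Sigma^{k-1}$, $T\subseteq\Sigma^k$, $C\subseteq\Sigma^{<k}$ and $I\cap F=C\cap\Sigma^{k-1}$. Its \emph{size} is $|Z|=|I|+|F|+|T|+|C\cap\Sigma^{<k-1}|$. It defines the \emph{$k$-TSS language}
\[
\gamma_k(Z)=C\cup\big((I\Sigma^*\cap\Sigma^*F)\setminus\Sigma^*(\Sigma^k\setminus T)\Sigma^*\big).
\]
\end{definition}

Given $\ell\ge1$, let $t=2^h-1$ be the least number of this form with $t\ge\ell$. We encode $w\in\Sigma^{\le\ell}$ as a path $x$ of height $h$. For $i\le|w|$, the state $x_i$ is the substring of $w$ of length $\min(i,k)$ that ends at position $i$. For $i>|w|$, it is a fresh symbol $\bullet$. The encoding is injective.

\begin{proposition}
\label{prop:encode}
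The encodings of the strings in $\gamma_k(Z)\cap\Sigma^{\le\ell}$ form a local set. They use at most $k|Z|$ states other than $\bullet$.
\end{proposition}
\begin{proof}
Suppose that the encodings of $w$ and $w'$ agree at position $i$. If the common state is $\bullet$, or if $i\le k$, exchanging tails gives one of the two paths again. Otherwise $w=ur$ and $w'=u'r'$, where $u$ and $u'$ have length $i$ and end in the same $k$ symbols. The exchange gives the encoding of $ur'$. This string has the length and the $(k-1)$-suffix of $w'$, and the $(k-1)$-prefix of $w$. Each of its substrings of length $k$ occurs in $w$ or in $w'$. Hence it lies in $\gamma_k(Z)\cap\Sigma^{\le\ell}$.

A state of length $k$ belongs to $T$. A shorter state is a nonempty prefix of a string in $I$ or in $C\cap\Sigma^{<k-1}$. \qed
\end{proof}

\subsection{Approximating Local Sets}

Our reference distributions generate a path from the middle outwards.

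\begin{definition}
The \emph{source} of height $0$ is the unique distribution on the empty path. A \emph{source} of height $j\ge1$ is a distribution of the form
\[
Q(yvz)=q(v)\,Q_v^-(y)\,Q_v^+(z),
\]
where $q$ is a distribution on $V$ and all $Q_v^-,Q_v^+$ are sources of height $j-1$.
\end{definition}

A source of height $j$ is described by at most $(2n)^j$ distributions on $V$, which we call its \emph{tables}. Every Markov chain, time-dependent or not, is a source: given the middle state, its halves are independent Markov chains. By Proposition~\ref{prop:local}(1), the uniform distribution on a nonempty local set is also a source.

A \emph{cylinder of degree $p$} is the set of paths with prescribed states at $p$ given positions. The probability of a cylinder under a source can be computed recursively, in time polynomial in the size of the source.

\begin{definition}
A \emph{polynomial of degree at most $p$ and weight at most $B$} is a linear combination of indicators of cylinders of degree at most $p$, in which the absolute values of the coefficients sum to at most $B$.
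\end{definition}

Under multiplication, these degree bounds add and the weight bounds multiply. The next proof uses a hierarchical version of the Efron--Stein decomposition \cite{ES}.

\begin{theorem}[Approximation]
\label{thm:approx}
Let $D$ be a local set and $Q$ a source, both of height $h$. For every integer $d\ge0$ there is a polynomial $g$ of degree at most $dh$ and weight at most $2(3n)^{dh}$ such that
\[
\E_Q\big[(\one_D-g)^2\big]\le(8/9)^d.
\]
\end{theorem}
\begin{proof}
Let $\beta=Q(D)$. By induction on $h$ we write $\one_D$ as a finite sum $\sum_{j\ge0}f_j$ with the following properties.
\begin{enumerate}
\item $f_0=\beta$, $\E_Q f_j=0$ for $j\ge1$, and the $f_j$ are pairwise orthogonal under $Q$.
\item $f_j$ has degree at most $jh$ and weight at most $(3n)^{jh}$.
\item $\sum_j(9/8)^j\,\E_Q[f_j^2]\le\sqrt\beta$.
\end{enumerate}
The theorem follows with $g=f_0+\cdots+f_d$.

For $h=0$ we have $\beta\in\{0,1\}$, and the single term $f_0=\beta$ will do. Let $h\ge1$. For each $v$, let $f^\pm_{v,j}$ be the terms for $D_v^\pm$ under $Q_v^\pm$. Put
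\[
p_j(yvz)=\sum_{i=0}^{j}f^-_{v,i}(y)\,f^+_{v,j-i}(z).
\]
Then $\one_D=\sum_jp_j$ by Proposition~\ref{prop:local}(1). The function $p_0=Q_v^-(D_v^-)\,Q_v^+(D_v^+)$ depends only on $v$, takes values in $[0,1]$ and has mean $\beta$. Define
\[
f_0=\beta,\qquad f_1=p_1+(p_0-\beta),\qquad f_j=p_j\quad(j\ge2).
\]

Given $v$, the halves are independent. So the products $f^-_{v,i}f^+_{v,i'}$ are conditionally orthogonal, and have conditional mean zero unless $i=i'=0$. In particular, for $j\ge1$ the function $p_j$ is orthogonal to every function of $v$. This proves (1).

For $j\ge1$, the degree of $f_j$ is at most $1+j(h-1)\le jh$. The weight of $p_j$ is at most $n(j+1)(3n)^{j(h-1)}$, and that of $p_0-\beta$ is at most $n$. This proves (2).

By conditional orthogonality and the induction hypothesis,
\[
\sum_j(9/8)^j\,\E[p_j^2\mid v]\le\sqrt{Q_v^-(D_v^-)}\sqrt{Q_v^+(D_v^+)}=\sqrt{p_0}.
\]
Passing from the $p_j$ to the $f_j$ moves the variance of $p_0$ from index $0$ to index $1$. Hence
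\[
\sum_j(9/8)^j\,\E[f_j^2]\le\E\sqrt{p_0}+\tfrac18\big(\E[p_0^2]-\beta^2\big).
\]
The function $\sqrt r+r^2/8$ is concave on $[0,1]$, since its second derivative is $(1-r^{-3/2})/4$. By Jensen's inequality the right-hand side is at most $\sqrt\beta$. This proves (3). \qed
\end{proof}

\subsection{Learning from Labelled Examples}

Polynomials will be fitted with the following standard lemma.

\begin{lemma}
\label{lem:fit}
Let $\varphi_1,\dots,\varphi_p$ be $\{0,1\}$-valued functions, let $B,B'\ge1$, and let $\mathcal G$ consist of the functions $\sum c_i\varphi_i$ with $\sum|c_i|\le B$. Let $\Lambda(g)$ be a sum of at most three terms $\E[\omega\,\psi(g(x))]$. In each term, $(x,\omega)$ is a random pair that we can sample, $0\le\omega\le B'$, and $\psi(r)$ is $r_+$, $(1-r)_+$ or $-r$. For $0<\tau<1$ we can find, with probability at least $1-\tau$, some $g\in\mathcal G$ with $\Lambda(g)\le\min_{\mathcal G}\Lambda+\tau$. The numbers of samples, of evaluations of the $\varphi_i$ and of further steps are polynomial in $p$, $B$, $B'$ and $1/\tau$.
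\end{lemma}
\begin{proof}
Every $g\in\mathcal G$ is bounded by $B$. Both $\Lambda$ and its empirical version are $3B'$-Lipschitz in the coefficients, for the $1$-norm. The coefficient ball has a net of mesh $\tau/(24B')$ with $O(BB'/\tau)^p$ points. By Hoeffding's inequality, with polynomially many samples and probability at least $1-\tau$, the empirical version is within $\tau/4$ of $\Lambda$ on the net. It is then within $\tau/2$ on $\mathcal G$. Minimizing it is a linear program. \qed
\end{proof}

If negative examples are available and all examples come from a single source, this is already enough.

\begin{corollary}
\label{cor:labelled}
Let $L$ be a union of $m$ local sets of paths of length $t=2^h-1$, let $Q$ be an unknown source, and let $0<\eps\le1/2$. From examples drawn from $Q$ and labelled by membership in $L$, we can find with probability at least $1-\eps$ a set $H$ with $Q(H\sd L)\le\eps$, in time $(2nt)^{O(h\log(m/\eps))}$.
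\end{corollary}
\begin{proof}
Let $\Lambda(g)=\E_Q[\one_L(1-g)_++(1-\one_L)g_+]$. It vanishes on the sum of the indicators of the $m$ sets. Approximating each of them with squared error $(\eps/4m)^2$ gives a polynomial of degree $O(h\log(m/\eps))$ with $\Lambda\le\eps/4$. Its weight is bounded by Theorem~\ref{thm:approx}, and there are at most $(nt+1)^p$ cylinders of degree at most $p$. Lemma~\ref{lem:fit} yields $g$ with $\Lambda(g)\le\eps/2$. Take $H=\{g\ge1/2\}$. \qed
\end{proof}

\section{Learning Unions of $k$-TSS Languages}
\label{sec:union}

With positive examples only, there may be no single source under which the target has a noticeable probability. This section constructs a list of sources that can take its place, and proves the following theorem.

\begin{theorem}
\label{thm:main}
Let $L\subseteq V^t$ be a nonempty union of at most $m$ local sets, where $t=2^h-1\ge1$ and $|V|=n$. Let $0<\eps\le1/2$ and $\sigma=mnt/\eps$. There is an algorithm that is given $V$, $t$, $m$, $\eps$ and independent uniform examples from $L$, runs in time $2^{O(h^2\log^2\sigma)}$, and outputs a membership test for a set $H\subseteq V^t$. The test runs within the same time bound, and $|H\sd L|\le\eps|L|$ with probability at least $1-\eps$.
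\end{theorem}

\subsection{Generalities}

By repeating a set if necessary, write $L=L_1\cup\cdots\cup L_m$ with nonempty local sets $L_i$. Let $P$ be the uniform distribution on $L$, and let $M$ be the average of the uniform distributions on the $L_i$. The mixture $M$ is used only in the analysis. Since $|L_i|\le|L|$, we have
\begin{equation}
\label{eq:dom}
P(x)\le m\,M(x)\qquad\text{for all }x.
\end{equation}

The interval of all $t$ positions is a \emph{block} of height $h$. Removing the middle position from a nonempty block $b$ leaves two blocks $b^-$ and $b^+$. There are $t$ nonempty blocks. We write $P_b$ and $M_b$ for the marginals on $b$, and omit the subscript when $b$ is fixed. The marginals still satisfy (\ref{eq:dom}), and we can sample from $P_b$. By Proposition~\ref{prop:local}(2), $M_b$ is a mixture of at most $m_*=mn^2$ uniform distributions on local sets.

\begin{definition}
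A source is \emph{smooth} if all entries of its tables are at least $1/(2nt)$. An \emph{ensemble} is the average of a finite list of smooth sources, given by their tables. A distribution $Q$ on block $b$ \emph{$K$-covers} a path $x$ if $M_b(x)\le K\,Q(x)$.
\end{definition}

We fix the following parameters:
\begin{align*}
\eps_0&=\eps/100, & \delta&=\eps_0/(3t), & S&=\lfloor t\log_2(2nt)\rfloor+1,\\
K_0&=1000\,m_*S^2/\delta, & a&=4(m^2m_*K_0/\delta^2)^{2h}, & R&=\lceil a\ln(2n^t/\delta)\rceil,\\
K_1&=3aR, & K_2&=m\,m_*K_1^2/\delta, & \Gamma&=R^2S.
\end{align*}
Thus $K_0=\sigma^{O(1)}$, while $R$, $K_1$, $K_2$ and $\Gamma$ are $\sigma^{O(h)}$.

For every block we will compute an ensemble of at most $R$ sources that $K_1$-covers most examples. This takes three steps.
\begin{itemize}
\item \emph{Joining} the ensembles of the two halves gives an ensemble with the worse factor $K_2$.
\item \emph{Sharpening} uses examples to bring the factor down to $K_0$, but the result is no longer an ensemble.
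\item \emph{Rebuilding} gives an ensemble again, with factor $K_1$.
\end{itemize}
The induction closes because $K_0$ does not depend on $K_2$. The value of $K_2$ affects only the running time.

\begin{lemma}[Joining]
\label{lem:join}
Let $Q^-$ and $Q^+$ be ensembles of at most $R$ sources on $b^-$ and $b^+$. Then $Q(yvz)=Q^-(y)Q^+(z)/n$ is an ensemble of at most $R^2$ sources on $b$. Outside a set of $P_b$-probability at most $\delta$, it $K_2$-covers every path whose halves are $K_1$-covered by $Q^-$ and $Q^+$.
\end{lemma}
\begin{proof}
The first claim is immediate. Conditioning $M$ on the component $i$ and on the middle state $v$ of $b$ makes the halves independent. So
\[
M_b(yvz)=\sum_iw_{iv}\,M^-_{iv}(y)\,M^+_{iv}(z),\qquad M_{b^\pm}=\sum_{i,v}w_{iv}M^\pm_{iv},
\]
for weights $w_{iv}\ge0$ and distributions $M^\pm_{iv}$. By the Cauchy--Schwarz inequality,
\begin{align*}
M_b(yvz)^2&\le\Big(\sum_iw_{iv}^2M^-_{iv}(y)M^+_{iv}(z)\Big)\sum_iM^-_{iv}(y)M^+_{iv}(z)\\
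&\le M_{b^-}(y)\,M_{b^+}(z)\sum_iM^-_{iv}(y)M^+_{iv}(z).
\end{align*}
Hence the ratio $M_b(yvz)/(M_{b^-}(y)M_{b^+}(z))$ has mean at most $mn$ under $M_b$, and at most $m^2n$ under $P_b$. It exceeds $m^2n/\delta$ with $P_b$-probability at most $\delta$. For any other path with $K_1$-covered halves,
$M_b(yvz)\le(m^2n/\delta)\,K_1^2\,n\,Q(yvz)=K_2Q(yvz)$. \qed
\end{proof}

\subsection{Sharpening}

Theorem~\ref{thm:approx} concerns one source. To apply it to an ensemble $Q$ of at most $R^2$ sources $Q_1,Q_2,\dots$, we partition the paths into \emph{cells}. The cell of $x$ is determined by the first index $r$ that maximizes $Q_r(x)$, and by the \emph{level} $j$ with $2^{-j-1}<Q(x)\le2^{-j}$. Smoothness gives $Q(x)\ge(2nt)^{-t}$, so there are at most $S$ levels and at most $\Gamma$ cells.

On a cell $c$ with index $r$ we have $Q\le Q_r$. Let $0<\eta<1$ and $d=\lceil9\ln(1/\eta)\rceil$. For every local set $D$, Theorem~\ref{thm:approx} applied to $Q_r$ gives a polynomial $g_{c,D}$ of degree at most $dh$ and weight at most $2(3n)^{dh}$ with
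\begin{equation}
\label{eq:cell}
\E_Q\big[\one_c\,(\one_D-g_{c,D})^2\big]\le\eta.
\end{equation}
A \emph{piecewise polynomial} is a linear combination of indicators of intersections of a cell and a cylinder. Its degree and weight are defined as for polynomials.

In the next lemma, some examples may not be covered by $Q$. The learner cannot recognize them, and (\ref{eq:cell}) gives no control over them. We therefore use squares of polynomials, which cannot increase the loss on a positive example.

\begin{lemma}[Sharpening]
\label{lem:sharpen}
Let $Q$ be an ensemble of at most $R^2$ sources on a block. From examples we can compute a function $\varrho$ with values in $[1,2K_2]$ such that the following holds with probability at least $1-\delta$. Outside a set of $P$-probability at most $\delta$, the distribution $\widehat P=\varrho\,Q/\E_Q[\varrho]$ $K_0$-covers every path that $Q$ $K_2$-covers.
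\end{lemma}
\begin{proof}
Let $\tau=\delta/(7S)$ and $\eta=\tau/(8\,m\,m_*\Gamma K_2)$, and take $d$ as above. Let $\rho$ range over the powers of two with $1\le\rho\le\min(K_2,(2nt)^t)$. There are at most $S$ of them. For each $\rho$, put $\theta=\tau\rho/(17m_*)$ and
\[
\Lambda(g)=\E_P\big[(1-g)_+\big]+\theta\,\E_Q[g_+].
\]
Using Lemma~\ref{lem:fit}, minimize $\Lambda$ to within $\tau$ over the piecewise polynomials of degree at most $2dh$ and weight at most $B=16\,\Gamma m_*(3n)^{2dh}/\tau$. Let $g$ be the result, and $H_\rho=\{g\ge1/2\}$. Return
\[
\varrho=1+\sum_\rho\rho\,\one_{H_\rho}.
\]
Its values lie in $[1,2K_2]$. All minimizations succeed with probability at least $1-\delta$, and we assume that they do. For $A_\rho=\{x:\rho\,Q(x)\le M(x)<2\rho\,Q(x)\}$ we will show
\begin{equation}
\label{eq:level}
P(A_\rho\setminus H_\rho)\le7\tau\qquad\text{and}\qquad Q(H_\rho)\le68\,m_*/(\tau\rho).
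\end{equation}

\paragraph{A comparison function.}
Write $M=\sum_{i\le m_*}\mu_i\one_{D_i}$, where the $D_i$ are local, $\mu_i\ge0$ and $\sum\mu_i|D_i|=1$. For a cell $c$ of level $j$, call $(c,i)$ \emph{selected} if $\mu_i\ge\rho\,2^{-j-1}/m_*$. Every $x\in A_\rho$ lies in $c\cap D_i$ for some selected pair. For a selected pair we have $Q(x)\le2m_*\mu_i/\rho$ on $c$. Since the cells are disjoint,
\[
\sum_{(c,i)\text{ selected}}Q(c\cap D_i)\le2m_*/\rho.
\]
Define
\[
g^*=4\sum_{(c,i)\text{ selected}}\one_c\,g_{c,D_i}^2.
\]
This function is nonnegative, has degree at most $2dh$, and has weight at most $\tau B$. From $g_{c,D}^2\le2\cdot\one_D+2(\one_D-g_{c,D})^2$ and (\ref{eq:cell}) we get
\[
\E_Q[g^*]\le16m_*/\rho+8\Gamma m_*\eta\le17m_*/\rho=\tau/\theta.
\]
If $x\in A_\rho$ and $g^*(x)<1$, then one of the polynomials for the cell of $x$ errs at $x$ by more than $1/2$. By (\ref{eq:cell}), such paths have $Q$-probability at most $4\Gamma m_*\eta$. On $A_\rho$ we have $P\le mM\le2mK_2Q$. Therefore
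\begin{equation}
\label{eq:miss}
P(A_\rho\cap\{g^*<1\})\le8\,m\,m_*\Gamma K_2\,\eta=\tau.
\end{equation}

\paragraph{Proof of (\ref{eq:level}).}
The function $g'=(1-\tau)g+g^*$ is admissible in the minimization. Since $\Lambda$ is convex and nonnegative and $\Lambda(0)=1$, we have $\Lambda((1-\tau)g)\le\Lambda(g)+\tau$. Adding $g^*$ raises the second term of $\Lambda$ by at most $\tau$. It never raises the integrand of the first term, and it lowers this integrand by at least $1/2$ wherever $g<1/2$ and $g^*\ge1$. Thus
\[
\Lambda(g)-\tau\le\Lambda(g')\le\Lambda(g)+2\tau-\tfrac12P(g<1/2,\ g^*\ge1).
\]
So the last probability is at most $6\tau$. With (\ref{eq:miss}), this gives the first part of (\ref{eq:level}). The second part follows from $\theta\,Q(H_\rho)/2\le\Lambda(g)\le\Lambda(0)+\tau\le2$.

\paragraph{The covering factor.}
The sets $A_\rho\setminus H_\rho$ have total $P$-probability at most $7S\tau=\delta$. Let $x$ lie outside them and be $K_2$-covered by $Q$. Either $M(x)<Q(x)$, or $x\in A_\rho\cap H_\rho$ for some $\rho$. In both cases $M(x)\le2\varrho(x)Q(x)$. Finally, (\ref{eq:level}) gives $2\,\E_Q[\varrho]\le2(1+476\,m_*S^2/\delta)\le K_0$. \qed
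\end{proof}

\subsection{Rebuilding}

Under $\widehat P$, the halves of a path need not be independent given the middle state. We make them independent by letting the right half depend on a fixed, randomly drawn substitute for the left half.

\begin{definition}
Let $\widehat P$ be a distribution with full support on paths of height $j$. The random source $\textsc{Build}(\widehat P)$ is the trivial source if $j=0$. Otherwise its top table $q$ is the law of the middle state under $\widehat P$, and for each $v$:
\begin{itemize}
\item $Q_v^-=\textsc{Build}(\widehat P_v^-)$, where $\widehat P_v^-$ is the law of the left half given middle state $v$;
\item a path $y'$ is drawn from $\widehat P_v^-$, and $Q_v^+=\textsc{Build}(\widehat P^+_{v,y'})$, where $\widehat P^+_{v,y'}$ is the law of the right half given middle state $v$ and left half $y'$.
\end{itemize}
All draws and recursive calls use independent randomness.
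\end{definition}

The output of \textsc{Build} overlaps with every distribution that is not too far from $\widehat P$ and not too far from a mixture of few sources. The loss is paid once for each of the $j$ heights, although there are $2^j-1$ blocks. Charging dependence to the chain rule is familiar from correlation rounding \cite{RT} and from decompositions into near-product measures \cite{Austin}.

\begin{theorem}[Overlap]
\label{thm:overlap}
Let $\widehat P$ have full support on paths of height $j$. Let $X$ be a random path of height $j$ with law $P'$, and let $J$ be a finitely valued random variable on the same space. For each value $i$ of $J$ let $U_i$ be a source of height $j$. Put
\[
W=\KL(P'\,\|\,\widehat P)+\MI(J;X)+\E_J\,\KL\big(P'(\cdot\mid J)\,\|\,U_J\big).
\]
Then the random source $Q=\textsc{Build}(\widehat P)$ satisfies
\[
\E\sum_x\sqrt{P'(x)\,Q(x)}\ \ge\ e^{-jW}.
\]
\end{theorem}
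\begin{proof}
We may assume that $W$ is finite. Let $G(x)=\E\sqrt{Q(x)}$, which is positive, and put
\[
\Delta=\E_X\big[\tfrac12\ln P'(X)-\ln G(X)\big].
\]
The quantity to be bounded is $\E_X[G(X)/\sqrt{P'(X)}]$. By Jensen's inequality it is at least $e^{-\Delta}$. We prove $\Delta\le jW$ by induction on $j$. For $j=0$ we have $\Delta=0$.

Let $j\ge1$ and write $X=X^-X^\circ X^+$. We consider two kinds of smaller instances.
\begin{itemize}
\item The pair $(J,X^-)$ conditioned on $X^\circ=v$, with distribution $\widehat P_v^-$ and sources $(U_i)_v^-$. We denote its data by $G_v^-$, $\Delta_v^-$, $W_v^-$.
\item The pair $(J,X^+)$ conditioned on $X^\circ=v$ and $X^-=y$, with distribution $\widehat P^+_{v,y}$ and sources $(U_i)_v^+$. We denote its data by $G^+_{v,y}$, $\Delta^+_{v,y}$, $W^+_{v,y}$.
\end{itemize}
The chain rule, in the order $X^\circ,X^-,X^+$, splits each of the three terms of $W$ into three nonnegative parts. The parts for $X^-$ sum to $\E W^-_{X^\circ}$, and the parts for $X^+$ sum to $\E W^+_{X^\circ,X^-}$. Hence
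\begin{equation}
\label{eq:chain}
\E W^-_{X^\circ}+\E W^+_{X^\circ,X^-}\le W.
\end{equation}
Let $\kappa^\circ$ and $\kappa^-$ be the parts of $\KL(P'\|\widehat P)$ for $X^\circ$ and $X^-$.

By the independence in the definition of \textsc{Build},
\[
G(yvz)=\sqrt{q(v)}\ G_v^-(y)\sum_{y'}\widehat P_v^-(y')\,G^+_{v,y'}(z).
\]
Let $\pi_{v,z}$ be the law of $X^-$ given $X^\circ=v$ and $X^+=z$. Jensen's inequality gives
\[
\ln\sum_{y'}\widehat P_v^-(y')\,G^+_{v,y'}(z)\ \ge\ \sum_{y'}\pi_{v,z}(y')\ln G^+_{v,y'}(z)-\KL(\pi_{v,z}\,\|\,\widehat P_v^-).
\]
Average this over $(v,z)$ distributed as $(X^\circ,X^+)$. The first term on the right becomes $\E\ln G^+_{X^\circ,X^-}(X^+)$, because $y'vz$ then has the law of $X$. The relative entropy becomes $\MI(X^-;X^+\mid X^\circ)+\kappa^-$. Using $P'(yvz)=P'(v)P'(y\mid v)P'(z\mid v,y)$, we obtain
\begin{equation}
\label{eq:rec}
\Delta\le\E\Delta^-_{X^\circ}+\E\Delta^+_{X^\circ,X^-}+\tfrac12\kappa^\circ+\kappa^-+\MI(X^-;X^+\mid X^\circ).
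\end{equation}Now $\frac12\kappa^\circ+\kappa^-\le\KL(P'\|\widehat P)$, and
\[
\MI(X^-;X^+\mid X^\circ)\le\MI(J;X^+\mid X^\circ)+\MI(X^-;X^+\mid X^\circ,J).
\]
The first summand is at most $\MI(J;X)$. The second is the least expected relative entropy of the law of $X^+$ given $(X^\circ,X^-,J)$ with respect to a distribution that depends only on $(X^\circ,J)$. One such distribution is $(U_J)^+_{X^\circ}$, so this summand is at most the third term of $W$. Thus the last three terms of (\ref{eq:rec}) sum to at most $W$. By induction and (\ref{eq:chain}), the first two sum to at most $(j-1)W$. \qed
\end{proof}

The construction does not depend on $P'$. We may therefore choose $P'$ to be concentrated on the paths that \textsc{Build} tends to miss, and conclude that there are few of them.

\begin{lemma}[Rebuilding]
\label{lem:rebuild}
Let $\widehat P=\varrho\,Q/\E_Q[\varrho]$, where $Q$ is an ensemble on a block and $\varrho$ takes values in $[1,2K_2]$. We can compute an ensemble $Q'$ of $R$ sources such that the following holds with probability at least $1-\delta$. Outside a set of $P$-probability at most $\delta$, $Q'$ $K_1$-covers every path that $\widehat P$ $K_0$-covers.
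\end{lemma}
\begin{proof}
Let $A$ be the set of paths that $\widehat P$ $K_0$-covers, but that $\textsc{Build}(\widehat P)$ $a$-covers with probability less than $1/a$. We claim that $M(A)<\delta/m$, which implies $P(A)\le\delta$.

Suppose that $M(A)\ge\delta/m$. Write $M$ as a mixture of at most $m_*$ sources $U_i$. Let $(J,X)$ be the index and the path drawn from this mixture, conditioned on $X\in A$. We bound the three terms of $W$.
\begin{itemize}
\item The law of $X$ is $P'=M\one_A/M(A)\le(mK_0/\delta)\widehat P$, so the first is at most $\ln(mK_0/\delta)$.
\item The second is at most $\ln m_*$.
\item By the chain rule, the third is at most the relative entropy of the conditioned pair with respect to the unconditioned one, which is $\ln(1/M(A))\le\ln(m/\delta)$.
\end{itemize}
Hence $e^{-hW}\ge(m^2m_*K_0/\delta^2)^{-h}=2/\sqrt a$.

Let $\widetilde Q=\textsc{Build}(\widehat P)$ be independent of $X$, and put $Y=(\widetilde Q(X)/P'(X))^{1/2}$. Then $\E[Y^2]\le1$, and $\E Y\ge2/\sqrt a$ by Theorem~\ref{thm:overlap}. By the Cauchy--Schwarz inequality,
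\[
2/\sqrt a\le\E Y\le1/\sqrt a+\Pr\big[Y\ge1/\sqrt a\big]^{1/2}.
\]
So with probability at least $1/a$ we have $a\widetilde Q(X)\ge P'(X)\ge M(X)$. Since $X$ always lies in $A$, this contradicts the definition of $A$ and proves the claim.

Run \textsc{Build} independently $R$ times. Except with probability $n^te^{-R/a}\le\delta/2$, every path outside $A$ that $\widehat P$ $K_0$-covers is $a$-covered by one of the $R$ sources.

It remains to implement \textsc{Build}. Every distribution in the recursion is a marginal of $\widehat P$ conditioned on a cylinder. We can sample from $Q$ conditioned on any cylinder, one position at a time. Accepting the resulting path $x$ with probability $\varrho(x)/(2K_2)$ gives an exact sample from the conditioned $\widehat P$. As $\varrho\ge1$, this takes at most $2K_2$ trials in expectation, whatever the cylinder.

Thus the substitutes $y'$ are drawn exactly. Each table $q$ is estimated from further samples by frequencies $\widehat q$. By Hoeffding's inequality, $\sigma^{O(1)}$ samples per table make all estimates accurate to within $1/(nt)$, except with probability $\delta/2$. We store the table
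\[
q'(v)=\frac{\widehat q(v)+1/(nt)}{1+1/t}.
\]
The stored sources are always smooth. If the estimates are accurate, then $q'\ge q/(1+1/t)$. The probability of a path is a product of at most $t$ table entries, so it drops by a factor less than $3$. The average $Q'$ of the $R$ stored sources therefore covers the required paths with factor $3aR=K_1$. \qed
\end{proof}

\subsection{Quasi-Polynomial Algorithm}

Algorithm~\ref{alg:cover} applies the three steps to every block, with fresh examples each time.

\begin{algorithm}[h]
\caption{$\textsc{Cover}(b)$: an ensemble for block $b$.}
\label{alg:cover}
\begin{enumerate}
\item If $b$ is empty, return the trivial source.
\item Compute $Q^-=\textsc{Cover}(b^-)$ and $Q^+=\textsc{Cover}(b^+)$.
\item Join them into $Q(yvz)=Q^-(y)Q^+(z)/n$.
\item Sharpen $Q$ to $\widehat P$, using the restrictions of examples to $b$ (Lemma~\ref{lem:sharpen}).
\item Rebuild an ensemble of $R$ sources from $\widehat P$ and return it (Lemma~\ref{lem:rebuild}).
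\end{enumerate}
\end{algorithm}

\begin{proposition}
\label{prop:cover}
On the block of all positions, Algorithm~\ref{alg:cover} runs in expected time $2^{O(h^2\log^2\sigma)}$. With probability at least $1-\eps_0$, its output $Q$ satisfies
\[
Q(x)\ge\frac1{mK_1|L|}\qquad\text{for all but at most }\eps_0|L|\text{ paths }x\in L.
\]
\end{proposition}
\begin{proof}
The $2t$ randomized steps all succeed with probability at least $1-2t\delta\ge1-\eps_0$. Let $e_b$ be the $P_b$-probability of the paths not $K_1$-covered by $\textsc{Cover}(b)$. It is zero for empty blocks. Lemmas~\ref{lem:join}, \ref{lem:sharpen} and \ref{lem:rebuild} give $e_b\le e_{b^-}+e_{b^+}+3\delta$. So $e_b\le3t\delta=\eps_0$ for the full block. By (\ref{eq:dom}), a covered path of $L$ satisfies the stated inequality.

In Lemma~\ref{lem:sharpen} we have $1/\eta=\sigma^{O(h)}$ and $d=O(h\log\sigma)$. The weight bound $B$ and the number of indicator functions, at most $\Gamma(nt+1)^{2dh}$, are both $2^{O(h^2\log^2\sigma)}$. This bound therefore also holds for computing and for evaluating $\varrho$. Rebuilding estimates at most $R(2n)^h$ tables, and in expectation takes $\sigma^{O(h)}$ steps and evaluations of $\varrho$. Its output consists of explicit tables with entries of $O(\log\sigma)$ bits, so the costs of different blocks simply add up. \qed
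\end{proof}

It remains to separate $L$ from the other paths that have a large probability under $Q$. We have no negative examples. However, a sum over the negatives is a sum over all paths minus a sum over the positives, and both can be estimated. We use a convex loss of this kind, as in learning from positive and unlabelled data \cite{PNS}.

\begin{proof}[of Theorem~\ref{thm:main}]
Compute $Q$ as in Proposition~\ref{prop:cover}, and assume that this succeeds. Now put
\[
\eta=\Big(\frac{\eps_0}{2m^2K_1\Gamma}\Big)^2,\quad d=\lceil9\ln(1/\eta)\rceil,\quad B=2m\Gamma(3n)^{dh},\quad\tau=\frac{\eps_0}{2B+1}.
\]
Let $N$ range over the powers of $1+\tau$ between $1$ and $2n^t$. These are guesses for $|L|$. For each $N$ define $\Omega=\{x:Q(x)\ge1/(mK_1N)\}$ and
\[
\Lambda(g)=\frac1N\sum_{x\in\Omega}g(x)_++\E_P\big[\one_\Omega\,((1-g)_+-g)\big].
\]
The first term equals $\E_Q[\omega\,g_+]$, where $\omega=\one_\Omega/(NQ)\le mK_1$. So by Lemma~\ref{lem:fit} we can minimize $\Lambda$ to within $\eps_0$ over the piecewise polynomials of degree at most $dh$ and weight at most $B$. For the result $g$, let $H_N=\{x\in\Omega:g(x)\ge1/2\}$.

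\paragraph{The right guess.}
Fix $N$ with $|L|\le N\le(1+\tau)|L|$, and assume that its minimization succeeds. By Proposition~\ref{prop:cover}, $|L\setminus\Omega|\le\eps_0|L|$. Multiplying the second term of $\Lambda$ by $|L|/N$ changes it by at most $\tau(2B+1)=\eps_0$ on admissible functions. Since $r_+-r=(-r)_+$, the modified objective is
\[
\Lambda^*(g)=\frac1N\sum_{x\in\Omega\setminus L}g(x)_++\frac1N\sum_{x\in\Omega\cap L}\big((1-g(x))_++(-g(x))_+\big).
\]
It vanishes on $\nu=\sum_i\one_{L_i}$. The function $g^*=\sum_c\sum_i\one_c\,g_{c,L_i}$ is admissible, and by (\ref{eq:cell}),
\[
\Lambda^*(g^*)\le\frac2N\sum_{x\in\Omega}|g^*(x)-\nu(x)|\le2mK_1\,\E_Q|g^*-\nu|\le2m^2K_1\Gamma\sqrt\eta=\eps_0.
\]
Hence the computed $g$ satisfies $\Lambda^*(g)\le4\eps_0$. Each path in $H_N\sd(L\cap\Omega)$ contributes at least $1/(2N)$ to $\Lambda^*(g)$. With $\eps_1=10\eps_0$, we conclude that
\[
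|H_N\sd L|\le8\eps_0N+\eps_0|L|\le\eps_1|L|.
\]

\paragraph{Choosing a guess.}
For every $N$, estimate $P(H_N)$ and $|H_N|/N=\E_Q[\omega\one_{H_N}]$ to within $\eps_1$, with total failure probability at most $\eps_0$. Accept $N$ if the first estimate is at least $1-2\eps_1$ and the second is at most $1+2\eps_1$. Return $H=H_N$ for the least accepted $N$, or the empty set if there is none.

The right guess is accepted, so the chosen one is at most $(1+\tau)|L|$. Therefore $|H|\le(1+3\eps_1)(1+\tau)|L|\le(1+4\eps_1)|L|$ and $|H\cap L|\ge(1-3\eps_1)|L|$. It follows that
\[
|H\sd L|=|H|+|L|-2|H\cap L|\le10\eps_1|L|=\eps|L|.
\]

The failure probability is at most $3\eps_0$. Again $d=O(h\log\sigma)$, so the number of guesses, the cost of each guess and the cost of testing membership in $H$ are $2^{O(h^2\log^2\sigma)}$. Stopping the algorithm after $2/\eps$ times the bound on its expected time gives a worst-case bound, and adds at most $\eps/2$ to the failure probability. \qed
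\end{proof}

We can now return to strings.

\begin{theorem}
\label{thm:tss}
Let $Z_1,\dots,Z_m$ be $k$-test vectors with $\sum_i|Z_i|\le s$, let $\ell\ge1$, and suppose that $L=\bigcup_i\gamma_k(Z_i)\cap\Sigma^{\le\ell}$ is nonempty. There is an algorithm that is given $k$, $\ell$, $s$, $\eps\in(0,1/2]$ and independent uniform examples from $L$, and outputs a membership test for a set $H\subseteq\Sigma^{\le\ell}$. The algorithm and the test run in time $2^{O(\log^4(ks\ell/\eps))}$, and $|H\sd L|\le\eps|L|$ with probability at least $1-\eps$.
\end{theorem}
\begin{proof}
At most $s$ of the languages are nonempty. By Proposition~\ref{prop:encode}, the encoding of $L$ is a union of at most $s$ local sets of paths of length $t\le2\ell$, over at most $n=ks+1$ states.

Draw $\lceil(2n/\eps)\ln(4n/\eps)\rceil$ examples, and let $V$ be the set of states seen. Except with probability $\eps/4$, it contains every state that occurs in at least a fraction $\eps/(2n)$ of the encoded strings. Then all but a fraction $\eps/2$ of them lie in $V^t$. These form a union of at most $s$ local sets, which we can sample uniformly by discarding the other examples.

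Apply Theorem~\ref{thm:main} to this union with accuracy $\eps/2$, and accept a string if its encoding is accepted. This gives total error at most $\eps|L|$. A cutoff on the number of discarded examples adds at most $\eps/4$ to the failure probability. \qed
\end{proof}

Theorem~\ref{thm:main} also covers strings made of several phases, such as the cover and the pages of a print job, with unmarked boundaries between them.

\begin{corollary}
\label{cor:concat}
Given $\Sigma$ and the parameters below, nonempty targets of the following two kinds are learnable from uniform positive examples in the sense of Theorem~\ref{thm:tss}, in time $2^{O(\log^4\sigma)}$.
\begin{enumerate}
\item Unions of $m$ sets $A_1\times\cdots\times A_\ell\subseteq\Sigma^\ell$, with $\sigma=m\ell|\Sigma|/\eps$.
\item The strings of length at most $\ell$ in a union of $m$ concatenations, each of at most $r$ $k$-TSS languages, with $\sigma=m(\ell+1)^r(|\Sigma|+1)^k/\eps$.
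\end{enumerate}
\end{corollary}
\begin{proof}
A product set, padded with $\bullet$, is local. For (2), fix the lengths of the factors of a concatenation, in at most $(\ell+1)^r$ ways. Membership is then a conjunction of conditions on single states of the encoding. The encodings of all strings of a given length form a local set, and such conditions preserve locality. There are at most $(|\Sigma|+1)^k$ states. \qed
\end{proof}

\section{Lower Bounds}
\label{sec:lower}

Our learner takes superpolynomial time and does not return test vectors. Two standard arguments show that these limitations are not easily removed.

A \emph{statistical query} of tolerance $\tau$ returns the mean of a chosen $[-1,1]$-valued function of an example, up to an error $\tau$ \cite{Kearns}. The first bound adapts the parity argument of Blum et al.~\cite{BFJKMR}.

\begin{proposition}
Let $\ell\ge2$ and $1\le r\le\ell$. Suppose that a learner makes at most $q$ statistical queries of tolerance $\tau$ to the uniform distribution on the target. Suppose also that it achieves relative error less than $1/2$, with probability at least $1/2$, on every nonempty union of $2^{r-1}$ subsets of $\Sigma^\ell$ that have $2$-test vectors of size at most $4\ell$, where $|\Sigma|=2\ell$. Then $q/\tau^2\ge\frac12\binom\ell r-1$.
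\end{proposition}
\begin{proof}
Identify $x\in\{0,1\}^\ell$ with the string $(1,x_1)\cdots(\ell,x_\ell)$. Each subcube has a $2$-test vector of size at most $4\ell$. For a set $A$ of $r$ positions, the set $L_A$ of strings with even parity on $A$ is a union of $2^{r-1}$ subcubes.

The means of a query on $L_A$ and on the whole cube differ by its Fourier coefficient at $A$. By Parseval's identity, the difference exceeds $\tau$ for at most $1/\tau^2$ sets $A$. Let the oracle answer with the mean on the cube whenever this is allowed, and fix the random bits of the learner. Then the output is the same for all but $q/\tau^2$ sets $A$. This output is good for at most one $A$, because $|L_A\sd L_{A'}|=|L_A|$ for $A\ne A'$. Averaging over the random bits gives $q/\tau^2+1\ge\frac12\binom\ell r$. \qed
\end{proof}

For $r=\lfloor\log_2\ell\rfloor$ the total size is $s=O(\ell^2)$, and the bound is $2^{\Omega(\log^2s)}$. The second bound is a coloring reduction in the style of Pitt and Valiant \cite{PV}.

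\begin{proposition}
In the setting of Theorem~\ref{thm:tss} with $k=2$ and $m=3$, it is NP-hard under randomized reductions to return a hypothesis that consists of three $2$-test vectors. Here the alphabet is part of the input and $1/\eps$ is polynomially bounded.
\end{proposition}
\begin{proof}
Take a graph with edges $e_1,\dots,e_r$, where $r\ge1$. For each vertex $u$ let
\[
w_u=(u,0)\,y_1\,(u,1)\cdots y_r\,(u,r),
\]
where $y_j=e_j$ if $u\in e_j$, and $y_j$ is otherwise a symbol used nowhere else. Let $L$ be the set of these strings, and $\ell=2r+1$.

The strings of an independent set have disjoint alphabets and no repeated symbols, so they form a $2$-TSS language. If $e_j=\{u,u'\}$, any $2$-TSS language with $w_u$ and $w_{u'}$ also contains the string obtained by exchanging tails at $e_j$. That string has length $\ell$ and is not in $L$. So three $2$-test vectors that define exactly $L$ within $\Sigma^{\le\ell}$ exist iff the graph is $3$-colorable, and they yield a coloring. We can sample uniformly from $L$, and $\eps=1/(2|L|)$ forces an exact hypothesis. \qed
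\end{proof}

\section{Conclusion}

Given uniform positive examples of length at most $\ell$, the strings up to that length in a union of $k$-TSS languages can be learned to small relative error in quasi-polynomial time, however many languages there are. Thus the union can be learned without solving the clustering problem of \cite{LHV}, which is NP-hard already for three languages. The learner uses a list of sources in place of clusters, and rebuilds this list each time the length doubles.

Three questions remain. Our exponent is the fourth power of a logarithm, whereas the statistical query bound gives the second power. The last step of the algorithm relies on the examples being uniform, and we do not know how far this can be relaxed. Finally, we would like a hypothesis that also gives guarantees for strings longer than the examples.

\begin{thebibliography}{99}

\bibitem{Austin} Austin, T.: Multi-variate correlation and mixtures of product measures. Kybernetika \textbf{56}(3) (2020)

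\bibitem{BOW} Blais, E., O'Donnell, R., Wimmer, K.: Polynomial regression under arbitrary product distributions. Machine Learning \textbf{80} (2010)

\bibitem{BFJKMR} Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., Rudich, S.: Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In: STOC (1994)

\bibitem{CM} Chen, S., Moitra, A.: Beyond the low-degree algorithm: mixtures of subcubes and their applications. In: STOC (2019). arXiv:1803.06521

\bibitem{CT} Cover, T.M., Thomas, J.A.: Elements of Information Theory, 2nd edn. Wiley (2006)

\bibitem{DDS} De, A., Diakonikolas, I., Servedio, R.A.: Learning from satisfying assignments. In: SODA (2015). Full version: Inverse problems in approximate uniform generation, arXiv:1211.1722

\bibitem{ES} Efron, B., Stein, C.: The jackknife estimate of variance. Annals of Statistics \textbf{9}(3) (1981)

\bibitem{FOS} Feldman, J., O'Donnell, R., Servedio, R.A.: Learning mixtures of product distributions over discrete domains. SIAM J. Comput. \textbf{37}(5) (2008)

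\bibitem{GV} Garc\'ia, P., Vidal, E.: Inference of $k$-testable languages in the strict sense and application to syntactic pattern recognition. IEEE Trans. Pattern Anal. Mach. Intell. \textbf{12}(9) (1990)

\bibitem{Gold} Gold, E.M.: Language identification in the limit. Information and Control \textbf{10}(5) (1967)

\bibitem{KKMS} Kalai, A.T., Klivans, A.R., Mansour, Y., Servedio, R.A.: Agnostically learning halfspaces. SIAM J. Comput. \textbf{37}(6) (2008)

\bibitem{KTT} Kausik, C., Tan, K., Tewari, A.: Learning mixtures of Markov chains and MDPs. In: ICML (2023)

\bibitem{Kearns} Kearns, M.: Efficient noise-tolerant learning from statistical queries. J. ACM \textbf{45}(6) (1998)

\bibitem{LJPY} Lee, J., Jedra, Y., Prouti\`ere, A., Yun, S.Y.: Near-optimal clustering in mixture of Markov chains. In: AISTATS (2026). arXiv:2506.01324

\bibitem{LHV} Linard, A., de la Higuera, C., Vaandrager, F.: Learning unions of $k$-testable languages. In: LATA (2019). arXiv:1812.08269

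\bibitem{LMN} Linial, N., Mansour, Y., Nisan, N.: Constant depth circuits, Fourier transform, and learnability. J. ACM \textbf{40}(3) (1993)

\bibitem{MP} McNaughton, R., Papert, S.: Counter-Free Automata. MIT Press (1971)

\bibitem{PV} Pitt, L., Valiant, L.G.: Computational limitations on learning from examples. J. ACM \textbf{35}(4) (1988)

\bibitem{PNS} du Plessis, M.C., Niu, G., Sugiyama, M.: Convex formulation for learning from positive and unlabeled data. In: ICML (2015)

\bibitem{RT} Raghavendra, P., Tan, N.: Approximating CSPs with global cardinality constraints using SDP hierarchies. In: SODA (2012)

\bibitem{YK} Yokomori, T., Kobayashi, S.: Learning local languages and their application to DNA sequence analysis. IEEE Trans. Pattern Anal. Mach. Intell. \textbf{20}(10) (1998)

\end{thebibliography}

\end{document}
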